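\documentclass[prx,aps,twocolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Learn}{\mathrm{Learn}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The computational cost of learning unknown qLDPC codes from noisy codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random single-qubit measurements on a few noisy codewords determine an unknown quantum low-density parity-check (qLDPC) code, but the known procedure for extracting generators of weight $w$ on $n$ qubits searches through about $n^w$ candidates. We show that the cost of this step is governed by one classical problem, learning a sparse parity with noise. For every stabilizer code whose distance exceeds $w$, we reduce learning from depolarized codewords to $w^{O(w)}\poly(n)$ instances of that problem. At noise rate $p\le1/4$ this gives running time $w^{O(w)}(1+pn)^w\poly(n)$. Conversely, we turn any qLDPC code into a secret stabilizer code, with the same number of logical qubits and no loss of distance, whose noisy codewords no quantum algorithm can tell from a fixed state without solving the parity problem. If that problem has its conjectured hardness, learning takes time $n^{\Omega(w)}$ at arbitrarily small constant noise rates, even with entangled measurements. This holds for $w=\Theta(\log n)$ under depolarizing noise, and for asymptotically good codes of large constant $w$ under local stochastic noise.
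\end{abstract}

\maketitle

\section{Introduction}

A stabilizer code is specified by a list of commuting Pauli operators \cite{gottesman1997}. In a quantum low-density parity-check (qLDPC) code this list is sparse: each generator involves few qubits, and each qubit meets few generators \cite{breuckmann2021}. Such codes can have linear dimension and distance \cite{panteleev2022}, and they allow fault tolerance with constant overhead \cite{gottesman2014}. It is therefore natural to ask whether one can find out which code a device is using by examining the states that it produces.

Without noise, a stabilizer state can be learned in polynomial time, from two-copy or single-copy measurements \cite{montanaro2017,bittel2026}. These methods extend to smaller stabilizer groups, although single-copy measurements then incur a worst-case cost exponential in the number of logical qubits \cite{grewal2025,cho2026}. Agnostic tomography tolerates noise at a cost quasipolynomial in the inverse fidelity \cite{chen2025boot}, but a constant error rate on each qubit makes the fidelity exponentially small. Sparse graph states can be identified from few product measurements \cite{ouyang2022,defrancesco2026}.

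Leitch, Tirukkovalluri and Ouyang \cite{leitch2026} recently posed the problem of learning an unknown code from arbitrary noisy codewords. They measure every qubit in a random Pauli basis, repeat each measurement pattern, and test the parity of every set of at most $w$ outcomes. Low weight makes these parities robust to noise. The search, however, visits about $n^w$ sets, which is prohibitive even for moderate $w$. Whether qLDPC codes can be identified efficiently depends on whether this search can be avoided, by better processing or by better measurements.

The classical analogue is learning a sparse parity with noise, which is believed to be hard \cite{feldman2009,valiant2015}. This does not settle the quantum question, because a classical parity check defines a quantum code of distance one. In a code of large distance, the qubits of a secret $Z$-type check must also be protected against $Z$ errors. The generators that protect them must commute with the secret check, so they carry further information about it. A reduction has to produce states that satisfy these generators too, without knowing the secret.

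In this paper we give reductions in both directions. First, when the distance exceeds $w$, a suitable random subset of the qubits contains exactly one stabilizer visible in a given measurement pattern. The outcomes on this subset form an exact instance of the parity problem. Under depolarizing noise of rate $p\le1/4$, this replaces the time $n^w$ by $w^{O(w)}(1+pn)^w\poly(n)$. Second, every qLDPC code can be hidden by a secret Clifford circuit. At small noise rates the holder of the key can still correct errors. For anyone else, telling noisy codewords from a fixed state is as hard as the parity problem. Under the conjectured quantum hardness of that problem, time $n^{\Omega(w)}$ is therefore necessary.

The lower bound has two versions. For independent depolarizing noise it uses some generators of logarithmic weight. For local stochastic noise all generators have constant weight, and the noise completely randomizes a vanishing fraction of them. We do not prove hardness for codes of large distance when the noise is independent and all weights are constant.

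Section \ref{sec:results} defines the problems and states our results. The learning algorithm is summarized in section \ref{sec:algsum} and its cost is bounded in section \ref{sec:upper}. The hidden codes are described in section \ref{sec:hidesum} and the lower bounds follow in section \ref{sec:lower}. Section \ref{sec:method} contains the explicit algorithms and all proofs.

\section{Main Results}\label{sec:results}

We identify subsets with their indicator vectors over $\F$. The exponent hidden in $\poly(\cdot)$ is an absolute constant, and we ignore the exponentially small cost of rounding probabilities.

\begin{definition}
An $[[n,k,d]]$ stabilizer code has a stabilizer group $S$ with independent generators $G_1,\dots,G_g$, where $g=n-k$. A codeword is any state supported on their joint $+1$ eigenspace. The distance $d$ is the least weight of a Pauli operator that commutes with $S$ and is not proportional to an element of $S$. If $k=0$ then $d=\infty$.
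\end{definition}

Each codeword passes independently through the same $n$-qubit Pauli channel. The \emph{parity error probability} $q(P)$ of a Pauli operator $P$ is the probability that the error anticommutes with $P$. As in \cite{leitch2026}, \emph{depolarizing noise of rate $p$} applies each of $X$, $Y$ and $Z$ with probability $p/2$, independently on each qubit. An operator of weight $j$ then has $1-2q(P)=(1-2p)^j$. Noise is \emph{local stochastic of rate $p$} if every set $F$ of qubits lies in the support of the error with probability at most $p^{|F|}$ \cite{gottesman2014}.

\begin{definition}\label{def:learn}
Let $2\le w'\le w$ and $q<1/2$. In $\Learn(w,w',q)$, an unknown code has generators of weight at most $w$ and distance $d>w$. Every stabilizer $P$ of weight at most $w'$ has $q(P)\le q$. Given arbitrary noisy codewords, the task is to output, with probability at least $2/3$, stabilizers of weight at most $w'$ that generate all stabilizers of weight at most $w'$.
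\end{definition}

The main case is $w'=w$, where the output generates $S$. The condition $d>w$ ensures that no logical operator can be mistaken for a generator.

\begin{definition}\label{def:sp}
A sample of the sparse parity problem $\SP(M,t,\eta)$ is a pair $(a,\,s\cdot a+e)$. The secret $s\in\F^M$ is fixed and has weight $t$, the vector $a\in\F^M$ is uniform, and the bit $e$ is $1$ with probability $\eta$.

A \emph{distinguisher} receives either independent samples with a uniformly random weight-$t$ secret, or uniformly random pairs. Its \emph{advantage} is the difference between its acceptance probabilities. A \emph{parity solver for $(n,w,q)$} finds $s$ with probability at least $1/2$ whenever $M\le n$, $t\le w$ and $\eta\le q$, without being told $t$ or $\eta$.
\end{definition}

It is the secret that is sparse here, and the equations are dense. At constant noise, the best algorithms we know of take time $M^{\Omega(t)}$ \cite{grigorescu2011,valiant2015}. Only Corollary \ref{cor:lower} uses the corresponding assumption.

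\begin{assumption}\label{as:sp}
For every constant $\eta\in(0,1/2)$ there is $c>0$ such that, for all large $M$ and $1\le t\le\log_2M$, every quantum distinguisher for $\SP(M,t,\eta)$ with time $T$ and advantage $\epsilon$ has $T/\epsilon\ge M^{ct}$.
\end{assumption}

\subsection{Learning Algorithm Summary}\label{sec:algsum}

We keep the measurements of \cite{leitch2026}. We draw $m$ uniformly random patterns ${\bf B}\in\{X,Y,Z\}^n$ and measure $r$ codewords in each. Only the processing changes.

Fix a pattern and write $B_z=\bigotimes_{i\in z}B_i$. Let $h_l$ be the set of qubits $i$ on which $G_l$ anticommutes with $B_i$, so that $|h_l|\le w$. Then $B_z$ commutes with $S$ exactly when $z$ belongs to
\begin{equation}
\mathcal C=\{z\in\F^n:\ z\cdot h_l=0\text{ for }l=1,\dots,g\}.
\end{equation}
A \emph{circuit} is a minimal nonempty member of $\mathcal C$. Every member of $\mathcal C$ is a disjoint union of circuits.

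The outcomes obey many overlapping noisy parities, whereas a parity solver expects just one. We therefore look for circuits in order of increasing size $j$. We draw a random \emph{window} $W$, which includes each qubit independently with probability
\begin{equation}\label{eq:theta}
\theta_j=\frac{n^{-1/j}}{4w}.
\end{equation}
We then obtain $W^*$ by deleting from $W$ every circuit of size less than $j$ that it contains.

\begin{lemma}\label{lem:isolate}
Let $z$ be a circuit of size $j$. With probability at least $\frac{2}{3n}(6w)^{-j}$, the members of $\mathcal C$ contained in $W^*$ are exactly $\emptyset$ and $z$.
\end{lemma}

The power of $n$ in this bound does not depend on $j$ or $w$. No bound on the number of generators per qubit is needed. The proof is in section \ref{sec:pisolate}.

\begin{tcolorbox}[breakable,colback=blue!5!white,colframe=blue!75!black,title=Example I: Isolating a plaquette]
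Measure every edge of the toric code in the $Z$ basis. The nonempty sets $h_l$ are stars, and the circuits are the simple cycles of the lattice. Suppose that a window of density $\theta_4$ contains a plaquette and misses the six other edges at three of its corners. No other simple cycle in the window shares an edge with that plaquette, and with probability at least $2/3$ there is no other cycle at all. The roughly $n^{3/4}/16$ outcomes in the window are then uniformly random apart from one noisy parity of weight four.
\end{tcolorbox}

\subsection{Upper Bound on the Running Time}\label{sec:upper}

\begin{theorem}\label{th:upper}
Suppose that a parity solver for $(n,w',q)$ uses $r_0$ samples and time $T$. Then Algorithm 1 solves $\Learn(w,w',q)$ with probability at least $1-1/n$, using nonadaptive product measurements on
\begin{equation}
N=O\big(3^{w'}w'\log n\big)\left(r_0+\frac{w'\log n}{(1-2q)^2}\right)
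\end{equation}
codewords. It calls the solver $w^{O(w')}\poly(n)$ times and runs in time $w^{O(w')}\poly(n)(T+N)$.
\end{theorem}

Any solver can be used, including those of \cite{grigorescu2011,valiant2015}. Exhaustive search has $r_0=O((1-2q)^{-2}w'\log n)$. Information-set decoding \cite{prange1962} gives the following.

\begin{corollary}\label{cor:fast}
Let a code have generators of weight at most $w$ and distance $d>w$. Under depolarizing noise of rate at most $p\le1/4$, generators of weight at most $w$ can be found with probability at least $1-1/n$ from product measurements on $2^{O(w)}n\log n$ arbitrary codewords, in classical time
\begin{equation}
w^{O(w)}\,(1+pn)^w\,\poly(n).
\end{equation}
\end{corollary}

The quantity raised to the power $w$ is thus the number of errors per codeword, rather than the number of qubits. When $pn=O(1)$, the time is polynomial for all $w=O(\log n/\log\log n)$. Both results are proved in section \ref{sec:pupper}.

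\subsection{Hiding Construction Summary}\label{sec:hidesum}

Let $Q$ be an $[[n_0,k,d]]$ code, whose qubits we call data qubits. Choose integers $1\le t\le M\le\sqrt{n_0}$ and $\ell\ge1$. We add ancillas indexed by layers of vertices $V_1,\dots,V_L$. The last layer is the \emph{core}
\begin{equation}
V_L=\mathbb Z_{M^2}\times\{0,1\}.
\end{equation}
Every other layer is twice as large as the next one, and $L$ is the least value for which $|V_1|\ge4tn_0$. Hence $L\ge2$ and $|V_1|<8tn_0$.

The key $\kappa$ consists of the following $t$-element sets:
\begin{enumerate}
\item two sets $s_u^X,s_u^Z\subset V_1$ for each data qubit $u$;
\item one set $s_v\subset V_{j+1}$ for each $v\in V_j$ with $j<L$;
\item one uniformly random set $s\subseteq\{0,\dots,M-1\}$.
\end{enumerate}
The sets lying in a given layer are drawn in a fixed order, independently of the other layers. Each is a uniformly random $t$-subset of its \emph{pool}, which consists of the first $M$ vertices of the layer that are not yet full. A vertex of $V_1$ is full once it belongs to one set, and a vertex of a later layer is full once it belongs to $4t$ sets. At most half of any layer is ever full, so the pool always exists.

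The key defines a graph. Each $v$ outside the core is joined to the vertices of $s_v$, and the \emph{core edges} join $(i,0)$ to $(i+c,1)$ for all $i$ and all $c\in s$. We prepare the corresponding graph state, and let $s_u^X$ and $s_u^Z$ control $X$ and $Z$ on data qubit $u$. Finally, we encode each vertex of $V_1$ and $V_L$ in a \emph{block} by the repetition map $\ket b\mapsto\ket{b\cdots b}$. Core blocks have length $\ell$, and blocks in $V_1$ have length
\begin{equation}
\ell_1=2\lceil\log_2(32t)\rceil+1.
\end{equation}
Algorithm 2 gives this Clifford isometry $\mathcal E_\kappa$. The hidden code $Q_\kappa$ is the image of $Q$.

Suppose that one layer holds a uniformly random classical string. Each vertex of the preceding layer then receives a $Z$ controlled by a secret sparse parity of this string, to which the channel adds noise. That layer therefore appears to be classical and random as well. The effect spreads outwards from the core until it applies a quantum one-time pad \cite{ambainis2000} to the data, with pad bits generated as in parity-based encryption \cite{gilbert2008}.

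The difficulty is to start this process, since the encoder is an isometry and discards nothing. Let $K_v$ be the graph-state generators of the core graph alone, and write $K_J=\prod_{v\in J}K_v$. Independent phase flips turn its graph state into
\begin{equation}\label{eq:sigma}
\sigma_s=2^{-2M^2}\sum_{J\subseteq V_L}\beta^{|J|}K_J
\end{equation}
for some $\beta\ge0$. Each edge appears in the generators at both of its ends, so the generators cannot be treated as independent secrets. We have made them all translates and reflections of one secret, which allows us to simulate the whole state.

\begin{lemma}\label{lem:core}
Let $\mu=1-2\eta>0$ and $0\le\beta\le\mu/(4M^2)$. There is a $\poly(M)$-time procedure that maps one pair $(a,y)\in\F^M\times\F$ to a state of the core. On a sample of $\SP(M,t,\eta)$ with secret $s$, its average output is within $2^{-M}$ of $\sigma_s$ in trace norm. On a uniformly random pair, its average output is maximally mixed.
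\end{lemma}

The proof is in section \ref{sec:pcore}.

\begin{tcolorbox}[breakable,colback=blue!5!white,colframe=blue!75!black,title=Example II: Simulating one term]
For $J=\{(0,0)\}$, write $a$ into the qubits $(0,1),\dots,(M-1,1)$. Prepare $(0,0)$ in the $X$ eigenstate with eigenvalue $(-1)^y$, and leave the rest maximally mixed. The average state is proportional to $I+\mu K_J$. If $J$ has one vertex on each side, then $K_J$ acts on these two vertices as $YY$ or $XX$, according to whether they are adjacent. The simulator cannot know which. The superposition in Eq.~\eqref{eq:cat} produces the right operator and sign in both cases.
\end{tcolorbox}

\subsection{Lower Bound on the Running Time}\label{sec:lower}

For $0<p<1/2$ we consider two settings, and write $\mathcal N$ for the noise in either one.
\begin{enumerate}
\item[(A)] The noise is depolarizing of rate $p$, and $\ell\ge1+p^{-1}\ln(4M^2)$.
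\item[(B)] The core edges are omitted. In addition to depolarizing noise of rate $p$, one uniformly random qubit in each core block suffers $Z$ with probability $1/2$, independently across blocks.
\end{enumerate}
The noise in (B) combines independent local stochastic errors of rates $3p/2$ and $1/(2\ell)$. It is therefore local stochastic of rate $2p$ when $\ell\ge1/p$. In both settings it is independent of the key.

\begin{theorem}\label{th:hide}
Let $Q$ have generators of weight at most $w_0$, with at most $w_0$ generators on each qubit. Define $\eta<1/2$ by $(1-2\eta)^2=1-2p$. In both settings the following hold.
\begin{enumerate}
\item[(i)] For every key, $Q_\kappa$ is a stabilizer code with $k$ logical qubits, distance at least $d$, and length $n=O(n_0t\log(2t)+\ell M^2)$. It has $2M^2$ \emph{core generators} of weight at most $\ell+5t$. The remaining \emph{light generators} have weight $O(w_0t)$. Each qubit meets $O(w_0+t)$ generators.
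\item[(ii)] If $p\le1/8$, then, given the key, an efficient operation converts $\mathcal N\circ\mathcal E_\kappa$ into independent Pauli errors on the data qubits, each occurring with probability at most $2p$.
\item[(iii)] There is a diagonal state $\tau$, independent of the key, with the following property. Suppose that a time-$T$ quantum algorithm, making arbitrary queries, distinguishes $\mathcal N\circ\mathcal E_\kappa$ for a random key from the channel $\rho\mapsto\tau$ with advantage $\epsilon$. Then $\SP(M,t,\eta)$ has a quantum distinguisher with time $T\poly(n)$ and advantage at least $(\epsilon-T2^{-M})/(2n)$.
\end{enumerate}
\end{theorem}

The proof is in section \ref{sec:phide}. By (ii), $Q_\kappa$ inherits any decoder of $Q$ that tolerates independent errors of probability $2p$. By (iii), an observer who cannot solve the parity problem can neither find the code nor read any logical information.

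The two reductions combine into an unconditional comparison of exponents. Let $\alpha(t)$ be the infimum of those $c$ such that, for every constant $q<1/2$, some quantum parity solver for $(n,t,q)$ runs in time $O(n^c)$. Let $\lambda(w')$ be the infimum of those $c$ such that, for all constants $w\ge w'$ and $q<1/2$, some quantum algorithm solves $\Learn(w,w',q)$ in time $O(n^c)$. Define $\lambda_{\rm prod}(w')$ in the same way for quantum algorithms that access the codewords only through nonadaptive product Pauli measurements.

\begin{theorem}\label{th:equiv}
There is an absolute integer constant $C$ such that, for all $t\ge2$,
\begin{align}
\lambda(t)\le\lambda_{\rm prod}(t)&\le\alpha(t)+C,\\
\alpha(t)&\le C\lambda(Ct)+C.
\end{align}
\end{theorem}

In particular, if one of the three exponents is bounded, or is $o(t)$, then so are the other two. Up to these constants, the measurements of \cite{leitch2026} are computationally as useful for the task in Definition \ref{def:learn} as arbitrary entangled measurements.

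\begin{corollary}\label{cor:lower}
Under Assumption \ref{as:sp}, the following hold for every constant $p\in(0,1/8]$, with implicit constants depending on $p$.
\begin{enumerate}
\item[(a)] There is a family of codes with $k,d\ge n/\log^{O(1)}n$ and generator weight $O(\log n)$ whose members are determined by $n^{O(1)}$ codewords depolarized at rate $p$, but for which finding any generating set takes quantum time $n^{\Omega(\log n)}$.
\item[(b)] For every sufficiently large constant $w$, there is a family of asymptotically good qLDPC codes of generator weight at most $w$, and a known local stochastic channel of rate $2p$, for which finding any generating set takes quantum time $n^{\Omega(w)}$. For fixed $w$, $O(\log^2n)$ noisy codewords determine the code within the family.
\end{enumerate}
\end{corollary}

Theorem \ref{th:equiv} and Corollary \ref{cor:lower} are proved in section \ref{sec:plower}.

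For stabilizer states, a superpolynomial bound already follows from ordinary learning parity with noise (LPN). This is the distinguishing problem of Definition \ref{def:sp} with a uniformly random secret in $\F^D$. At constant noise, the best known running time is $2^{O(D/\log D)}$ \cite{bkw2003}.

\begin{theorem}\label{th:lpn}
For all constants $p,\eta_0\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that a polynomial-time quantum algorithm learns every $n$-qubit stabilizer state with generators of weight at most $C\log n$ from copies depolarized at rate $p$. Then LPN in dimension $D$ with noise $\eta_0$ has a quantum distinguisher with time $2^{O(\sqrt D)}$ and advantage $2^{-O(\sqrt D)}$.
\end{theorem}

The proof is in section \ref{sec:plpn}. The same states are determined by polynomially many noisy product measurements, and without noise they can be learned in polynomial time.

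Earlier hardness results concern different tasks. Gollakota and Liang \cite{gollakota2022} treat noisy PAC learning, where the learner does not choose its measurements. Learning stabilizers with noise \cite{poremba2024,khesin2025} is the problem of decoding a known dense random code. The low-degree bounds of \cite{chen2025low} apply to restricted measurements and estimators. Christ and Gunn \cite{christ2024} use secret checks of logarithmic weight to build classical pseudorandom codes, and Hsieh and Yamada \cite{hsieh2026} construct quantum pseudorandom codes from LPN. Those quantum encoders look random before any noise acts. A fixed Clifford encoder cannot do so, and in our construction the channel supplies all the fresh randomness.

On the algorithmic side, information-set methods have long been used to reconstruct classical codes \cite{cluzeau2009}. Feldman \emph{et al.} \cite{feldman2009} reduce several learning problems with uniformly random inputs to noisy parity. Lemma \ref{lem:isolate} provides such a reduction for the correlated outcomes of a worst-case code.

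\section{Technical Details: Algorithms and Proofs}\label{sec:method}

We first give the two algorithms explicitly, and then prove the results in the order in which they were stated. Algorithm 1 uses
\begin{equation}
m=\big\lceil3^{w'+1}(w'+1)\ln(4n)\big\rceil
\end{equation}
patterns and $r=r_0+r_1$ codewords per pattern. Here $r_1$ is a sufficiently large constant multiple of $(1-2q)^{-2}w'\ln n$. An outcome is a string $x\in\F^n$, with $(-1)^{x_i}$ the measured eigenvalue of $B_i$.

\begin{figure}[t]
\begin{minipage}{0.95\columnwidth}
\hrule\vspace{4pt}
\textbf{Algorithm 1: Learning by Isolating Checks}
\vspace{4pt}\hrule\vspace{2pt}
\begin{algorithmic}[1]
\State Draw $m$ patterns and measure $r$ codewords in each
\State $\mathcal L\gets\emptyset$
\For{$j=1$ to $w'$}
 \For{each pattern ${\bf B}$, repeated $3n(6w)^j$ times}
  \State Draw a window $W$ of density $\theta_j$
  \State $W^*\gets W$ minus the union of all $z\subseteq W$ with $|z|<j$ and $\pm B_z\in\mathcal L$
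  \For{each $i\in W^*$ and $b\in\F$}
   \State Run the solver for time $T$ on the first $r_0$ pairs $(x_{W^*\setminus\{i\}},\,x_i+b)$
   \If{it returns a set $s$ of size $j-1$}
    \State $z\gets s\cup\{i\}$
    \State $\bar y\gets$ mean of $(-1)^{z\cdot x}$ over the other $r_1$ outcomes
    \If{$|\bar y|>(1-2q)/2$}
     \State Add $\mathrm{sign}(\bar y)B_z$ to $\mathcal L$
    \EndIf
   \EndIf
  \EndFor
 \EndFor
\EndFor
\State\Return $\mathcal L$
\end{algorithmic}
\vspace{2pt}\hrule
\end{minipage}
\end{figure}

\begin{figure}[t]
\begin{minipage}{0.95\columnwidth}
\hrule\vspace{4pt}
\textbf{Algorithm 2: The Hidden Encoder $\mathcal E_\kappa$}
\vspace{4pt}\hrule\vspace{2pt}
\begin{algorithmic}[1]
\State Prepare $\ket+$ on every vertex of $V_1,\dots,V_L$
\State Apply CZ on every edge of the graph
\For{each data qubit $u$}
 \State Apply CNOT from each vertex of $s_u^X$ to $u$
 \State Apply CZ between each vertex of $s_u^Z$ and $u$
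\EndFor
\State Encode each vertex of $V_1$ in a block of length $\ell_1$
\State Encode each vertex of $V_L$ in a block of length $\ell$
\end{algorithmic}
\vspace{2pt}\hrule
\end{minipage}
\end{figure}

\subsection{Proof of Lemma \ref{lem:isolate}}\label{sec:pisolate}

\begin{proof}
There are at most $nw^{i-1}$ circuits of size $i$, by the following argument of Dumer, Kovalev and Pryadko \cite{dumer2015}. Build a circuit one element at a time, starting from its least element. A proper nonempty subset of a circuit is not in $\mathcal C$, so there is a first $h_l$ that meets it in an odd number of qubits. The circuit must contain a further element of that $h_l$. This leaves at most $w$ choices at each step.

Next we separate $z$ from all other circuits. By minimality, the only subsets of $z$ orthogonal to every $h_l\cap z$ are $\emptyset$ and $z$. The vectors $h_l\cap z$ therefore span a space of dimension $j-1$. Choose $j-1$ indices $l$ that give a basis, and let $F$ be the union of the corresponding sets $h_l\setminus z$. Then $|F|\le jw$. If $c\in\mathcal C$ is disjoint from $F$, then $(c\cap z)\cdot h_l=c\cdot h_l=0$ for each chosen $l$, so $c\cap z$ is $\emptyset$ or $z$. Hence any other circuit that avoids $F$ is disjoint from $z$.

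Since $w\theta_j\le1/4$, the window contains $z$ and avoids $F$ with probability at least
\begin{equation}
\theta_j^j(1-\theta_j)^{jw}\ge(3\theta_j/4)^j\ge\frac{(6w)^{-j}}n.
\end{equation}
Condition on this event. The expected number of circuits in $W$ that are disjoint from $z$ and have size at least $j$ is at most
\begin{equation}
\sum_{i\ge j}nw^{i-1}\theta_j^i\le\frac43\,n(w\theta_j)^j=\frac43\,4^{-j}\le\frac13.
\end{equation}
With conditional probability at least $2/3$, every other circuit in $W$ is thus smaller than $z$ and disjoint from it. Deleting these circuits leaves $z$ as the only circuit in $W^*$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor:fast}}\label{sec:pupper}

\begin{proof}[Proof of Theorem \ref{th:upper}]
An operator that anticommutes with a stabilizer has expectation zero in every codeword. A Pauli channel multiplies the expectation of $P$ by $1-2q(P)$. The outcomes therefore satisfy
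\begin{equation}\label{eq:fourier}
\mathbb E(-1)^{z\cdot x}=
\begin{cases}
0&\text{if }z\notin\mathcal C,\\
\pm(1-2q(B_z))&\text{if }\pm B_z\in S.
\end{cases}
\end{equation}
This remains true conditioned on all earlier outcomes, even if the codewords differ or are entangled with each other.

Because $d>w$, the two cases cover every $z$ with $|z|\le w'$. Apply Hoeffding's inequality and a union bound over all patterns and all such $z$. With probability at least $1-1/(2n)$, the test on $\bar y$ accepts exactly those $z$ with $\pm B_z\in S$, and assigns the correct sign.

Call a stabilizer \emph{irreducible} if it has the form $\pm B_z$ for a circuit $z$. This property does not depend on the pattern outside $z$. Decomposing a support into circuits, and using $d>w$, shows that every stabilizer of weight at most $w'$ is a product of irreducible stabilizers of weight at most $w'$. It suffices to find all of these.

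Consider first an ideal run in which $W^*$ is formed by deleting all smaller circuits, as in Lemma \ref{lem:isolate}. Its windows do not depend on the outcomes. Fix an irreducible stabilizer $P$ with support $z$ of size $j\le w'$. A pattern agrees with $P$ on $z$ with probability $3^{-j}$. In that case, one of its $3n(6w)^j$ windows isolates $z$ with probability at least $1-e^{-2}$.

Take the first such window. By Eq.~\eqref{eq:fourier}, the distribution of $x_{W^*}$ has nonzero Fourier coefficients only at $\emptyset$ and $z$. Choose any $i\in z$, and let $P=(-1)^bB_z$. The pairs $(x_{W^*\setminus\{i\}},x_i+b)$ are then independent sparse parity samples, with secret $z\setminus\{i\}$ and noise $q(P)\le q$. The solver returns this secret with probability at least $1/2$.

Each pattern thus produces the candidate $z$ with probability at least $3^{-w'-1}$, conditioned on the previous patterns and their outcomes. There are at most $(4n)^{w'}$ choices of $P$. The ideal run misses one of them with probability at most
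\begin{equation}
(4n)^{w'}\exp(-m3^{-w'-1})\le\frac1{4n}.
\end{equation}

Suppose that it misses none and that all tests are correct. We show by induction on $j$ that the actual run, with the same randomness, coincides with the ideal run. At stage $j$, the list contains only stabilizers, and it contains every irreducible stabilizer of weight less than $j$. Any listed $\pm B_z$ with $|z|<j$ is supported on a union of circuits of size less than $j$. Both runs therefore delete the same qubits.

The solver is called $O(mn^2(6w)^{w'})$ times, and this also bounds $|\mathcal L|$. The stated costs follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
We describe a standard information-set solver for $(n,w,q)$. Put $\theta=1/(1+qn)$ and $u=\lceil w+2\theta n\rceil$. Take a batch of $u+2$ samples and draw $\lceil\theta^{-w}\rceil$ independent sets $U$ of density $\theta$. For each $U$, use Gaussian elimination to look for a secret supported in $U$ that fits the batch.

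Since $1-q\ge4^{-q}$, the batch is free of errors with probability at least $4^{-q(u+2)}\ge2^{-w-7}$. By Markov's inequality, a given $U$ contains the secret and has size at most $u$ with probability at least $\theta^w/2$. Some $U$ does so with probability at least $1/3$. For the first such $U$, the linear system has full column rank with probability at least $3/4$.

One batch therefore yields the secret with probability at least $2^{-w-9}$, and $2^{w+10}$ batches yield it with probability at least $1-e^{-2}$. Among the candidates of weight at most $w$, output the one that best fits $O((1-2q)^{-2}w\log n)$ fresh samples. A wrong candidate fits each sample with probability $1/2$, so the overall success probability is at least $1/2$.

For depolarizing noise take $q=(1-(1-2p)^w)/2$. Then $q\le pw$ and $1-2q\ge2^{-w}$. The solver uses $2^{O(w)}n$ samples and time $2^{O(w)}(1+pwn)^w\poly(n)$. Theorem \ref{th:upper} with $w'=w$ gives the result.
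\end{proof}

\subsection{Proof of Lemma \ref{lem:core}}\label{sec:pcore}

We sample the terms of Eq.~\eqref{eq:sigma} one at a time. Sampling terms of a high-temperature expansion is familiar from the preparation of Gibbs states of known Hamiltonians \cite{bakshi2024}. Here the Pauli operators in the expansion are unknown.

\begin{proof}
Let $1\le|J|\le M$, and let $J_0$ and $J_1$ be the parts of $J$ on the two sides of the core. Define a linear map $\Lambda_J:\F^M\to\F^{V_L}$ by sending the unit vector with index $c$ to the set
\begin{equation}
\{(i+c,1):(i,0)\in J\}\cup\{(i-c,0):(i,1)\in J\}.
\end{equation}
This map does not depend on $s$. Multiplying first the generators in $J_0$ and then those in $J_1$ gives, with no additional sign,
\begin{equation}\label{eq:KJ}
K_J=X^{J_0}Z^{\Lambda_Js}X^{J_1}.
\end{equation}

The map $\Lambda_J$ is injective. Suppose that $J_0\ne\emptyset$. It has at most $M$ points on a cycle of length $M^2$, so it contains a point $(i,0)$ followed by $M-1$ points outside $J_0$. Let $s'$ be any nonzero vector and let $c$ be its largest element. The coordinate $(i+c,1)$ of $\Lambda_Js'$ receives a contribution from $c$ and from no other element of $s'$. Hence $\Lambda_Js'\ne0$. The case $J_1\ne\emptyset$ follows by reflection.

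The transpose $\Lambda_J^{\mathsf T}$ is therefore surjective. Given $(a,y)$, choose $x$ uniformly among the solutions of $\Lambda_J^{\mathsf T}x=a$ and prepare the stabilizer state
\begin{equation}\label{eq:cat}
\frac{X^{J_0}\ket x+(-1)^yX^{J_1}\ket x}{\sqrt2}.
\end{equation}
The two basis states are distinct because $J\ne\emptyset$. Since $a$ is uniform, so is $x$, and $(\Lambda_Js)\cdot x=s\cdot a$. For a parity sample it follows that
\begin{equation}
\mathbb E\big[(-1)^y\ket x\bra x\big]=2^{-2M^2}\mu Z^{\Lambda_Js}.
\end{equation}
By Eq.~\eqref{eq:KJ}, and because $K_J$ is Hermitian, the average of the state \eqref{eq:cat} is exactly $2^{-2M^2}(I+\mu K_J)$. For a uniformly random pair it is maximally mixed.

The procedure selects each $J$ with $1\le|J|\le M$ with probability $\beta^{|J|}/\mu$ and prepares the state \eqref{eq:cat}. With the remaining probability it outputs the maximally mixed state. This is a valid distribution, since
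\begin{equation}
\frac1\mu\sum_{j\ge1}(2M^2\beta)^j\le\frac1\mu\cdot\frac{\mu/2}{1-\mu/2}\le1.
\end{equation}
It can be sampled efficiently by first choosing $|J|$. On a parity sample, the average output is the sum \eqref{eq:sigma} restricted to $|J|\le M$. The omitted terms have total trace norm at most $\sum_{j>M}(2M^2\beta)^j\le2^{-M}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:hide}}\label{sec:phide}

\begin{proof}
\emph{Part (i).} The length follows from the sizes of the layers. As generators we take the operators $ZZ$ on consecutive qubits of each block, the images of the generators of $Q$, and the images of the operators $X_v$. On a block, we represent $Z_v$ by $Z$ on its first qubit and $X_v$ by $X$ on all its qubits.

The gates map $Z_u$ to $Z_uZ^{s_u^X}$ and $X_u$ to $X_uZ^{s_u^Z}$. A generator of $Q$ thus acquires weight at most $w_0(2t+1)$. The operator $X_v$ acquires a $Z$ on each of its at most $5t$ neighbours. A vertex of $V_1$ has only $t$ neighbours, and its generator acquires at most one further factor, either $X_uZ^{s_u^Z}$ or $Z_u$. The weights are therefore at most $\ell_1+2t+1$ in $V_1$, at most $5t+1$ in the middle layers, and at most $\ell+5t$ in the core. The same list shows that each qubit meets $O(w_0+t)$ generators.

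Each vertex of $V_1$ controls at most one data qubit. Conjugating a single-qubit Pauli operator by the inverse circuit therefore gives an operator that acts on at most one data qubit. A nontrivial logical operator of $Q_\kappa$ is mapped to an operator whose data part is a nontrivial logical operator of $Q$. Its weight must be at least $d$.

\emph{Part (ii).} Measure the $ZZ$ checks in the blocks of $V_1$ and correct bit flips by majority. Then invert the circuit and discard the ancillas. Data qubit $u$ retains its own error. It also receives an $X$ for each wrongly decoded block in $s_u^X$, and a $Z$ for each wrongly decoded block in $s_u^Z$. No other errors reach it. All these sets are disjoint, so the errors on different data qubits are independent.

Each physical qubit suffers a bit flip with probability $p$. For $p\le1/8$, a block is therefore wrongly decoded with probability at most
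\begin{equation}
(4p)^{\ell_1/2}\le8p\,2^{-\ell_1/2}\le\frac p{4t}.
\end{equation}
The error probability on $u$ is at most $3p/2+2t\cdot p/(4t)=2p$.

\emph{Part (iii).} Put $\mu=1-2\eta=\sqrt{1-2p}$, and let $\mathcal F_P$ apply $P$ with probability $\eta$. Single-qubit depolarizing noise equals $\mathcal F_X\mathcal F_Y\mathcal F_Z$, since both channels multiply every nonidentity Pauli operator by $\mu^2$.

A $Z$ error on any qubit of a block acts as $Z$ on the encoded vertex. It commutes with all earlier gates, because they are diagonal on the vertices. Move one factor $\mathcal F_Z$ to the start of the circuit for each vertex outside the core. For each core vertex, move all $\ell$ factors $\mathcal F_Z$, together with the extra phase flip in (B). Then $\mathcal N\circ\mathcal E_\kappa$ is the following process.
\begin{enumerate}
\item Prepare $(I+\mu X)/2$ on each vertex outside the core and $(I+\beta X)/2$ on each core vertex. Here $\beta=\mu^\ell$ in (A) and $\beta=0$ in (B).
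\item Apply the graph gates and the gates on the data.
\item Apply $\mathcal F_X\mathcal F_Z$ to each data qubit.
\item Apply the repetition encodings and all remaining noise.
\end{enumerate}
The last step does not depend on the key. Let $\tau$ be its output on the maximally mixed state, which is diagonal.

For $1\le j\le L$, let $\mathcal H_j$ be this process with $V_j,\dots,V_L$ initially maximally mixed. The CZ gates among these layers can be applied first, and then act trivially. Let $\mathcal H_0$ be the channel $\rho\mapsto\tau$. We pass from the real channel through $\mathcal H_L,\dots,\mathcal H_1$ to $\mathcal H_0$. Each step will be simulated with one parity sample per query.

In setting (B) the real channel already equals $\mathcal H_L$. In setting (A), applying the core edges first produces $\sigma_s$. Since $\mu\le e^{-p}$, the choice of $\ell$ gives $\beta\le\mu/(4M^2)$. A simulator draws all of the key except $s$, obtains the core from Lemma \ref{lem:core}, and carries out the rest of the process. Given parity samples, it implements the real channel up to error $2^{-M}$ per query. Given uniformly random pairs, it implements $\mathcal H_L$.

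In $\mathcal H_{j+1}$, with $j\ge1$, the layer $V_{j+1}$ may be taken to hold a fresh uniformly random string $x$ in each query. After the gates between $V_j$ and $V_{j+1}$, vertex $v\in V_j$ is in the state
\begin{equation}
Z^{y_v}\ket+,\qquad y_v=s_v\cdot x+e_v,
\end{equation}
where the $e_v$ are independent and equal to $1$ with probability $\eta$. Replacing all the $y_v$ by fresh uniform bits gives $\mathcal H_j$. We replace them one at a time, in the reverse of the order in which the sets $s_v$ were drawn.

Consider the step for $v$. The sets drawn after $s_v$ in this layer no longer occur in the process. The simulator draws the earlier sets, and all sets lying in $V_1,\dots,V_j$. This determines the pool of $s_v$, and conditionally $s_v$ is a uniform $t$-subset of that pool. In each query the simulator takes a pair $(a,y)$, writes $a$ into the coordinates of $x$ in the pool, chooses the rest of $x$ uniformly, and sets $y_v=y$. Parity samples give exactly the process before the replacement. Uniformly random pairs give exactly the process after it.

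Finally, in $\mathcal H_1$ the layer $V_1$ holds a uniformly random string $x$. Up to a phase, steps 2 and 3 apply
\begin{equation}
X^{s_u^X\cdot x+e_u}\,Z^{s_u^Z\cdot x+e'_u}
\end{equation}
to data qubit $u$, with independent noise bits $e_u,e'_u$ of rate $\eta$. Replace these $2n_0$ exponents by uniform bits in the same way. The data are then completely depolarized and uncorrelated with everything else, including any reference system. The resulting channel is $\mathcal H_0$.

There are at most $1+\sum_{j<L}|V_j|+2n_0\le2n$ steps. Choose one uniformly at random and run the given algorithm against its simulator. The acceptance probabilities telescope, giving advantage at least $(\epsilon-T2^{-M})/(2n)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:equiv} and Corollary \ref{cor:lower}}\label{sec:plower}

Both proofs use the fact that a learner yields a distinguisher.

\begin{lemma}\label{lem:test}
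Let $w'$ be at least the weight of every light generator. In setting (B), suppose also that $\ell>w'$. Then every stabilizer of $Q_\kappa$ of weight at most $w'$ has noisy expectation at least $\gamma=(1-2p)^{w'}$. If an algorithm produces the output required by Definition \ref{def:learn} for the codes $Q_\kappa$ in time $T$, then the channels in Theorem \ref{th:hide}(iii) can be distinguished with advantage at least $1/2$ in time $(T+\gamma^{-2})\poly(n)$.
\end{lemma}

\begin{proof}
A stabilizer commutes with the $ZZ$ checks, so its $X$ part contains all of a block or none of it. If its weight is less than $\ell$, it therefore commutes with the extra errors in (B). This proves the first claim.

Run the learner for time $T$, supplying it with the outputs of the unknown channel on codewords of $Q$. Reject if it returns no nondiagonal operator. Otherwise, measure one such operator on $O(\gamma^{-2})$ further outputs, and accept if the mean exceeds $\gamma/2$. The light generators of $V_1$ are not diagonal, so a correct output must contain a nondiagonal stabilizer. With a suitable constant, we accept the real channel with probability at least $0.6$. A nondiagonal Pauli operator has expectation zero in $\tau$, so we accept the other channel with probability at most $0.1$.
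\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
The first line follows from the definitions and Theorem \ref{th:upper}.

For the second, fix $t$ and $\eta\in(0,1/2)$, and let $1-2p=(1-2\eta)^2$. Take $Q$ to be the $[[2M^2,2,M]]$ toric code. The light generators of $Q_\kappa$ have weight at most $16t$. Use setting (B) with $w'=Ct$ and $\ell=w'+1$, where $C\ge16$. For large $M$, Theorem \ref{th:hide}(i) and Lemma \ref{lem:test} show that this is an instance of $\Learn(\ell+5t,w',(1-\gamma)/2)$ of length $O(M^2)$. Lemma \ref{lem:test} and Theorem \ref{th:hide}(iii) turn a learner with exponent $c$ into a distinguisher for $\SP(M,t,\eta)$. It has time $T=M^{O(c+1)}$ and advantage $\epsilon=\Omega(M^{-2})$.

It remains to apply the standard conversion of a distinguisher into a solver. Suppose that we receive samples of dimension at most $M-t$, with secret weight $t'\le t$ and noise at most $\eta$. Pad them to dimension $M$ with uniform bits, add $t-t'$ of the new bits to the label, and flip the label with probability $\xi$. Try all values of $t'$, and all $\xi\in[0,1/2]$ in a grid of spacing $\epsilon/(8T)$. For one choice, $T$ modified samples are within total variation distance $\epsilon/8$ of $T$ samples of $\SP(M,t,\eta)$.

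Permuting the coordinates at random in each run makes the secret uniform. Replacing coordinate $i$ by a fresh bit leaves the distribution unchanged if $i$ is outside the secret, and makes it uniform otherwise. Comparing with the acceptance rate on uniform pairs, $O(\epsilon^{-2}\log M)$ runs per coordinate recover the secret. Among the candidates from all choices, select the best fit on fresh samples. This is a parity solver for $(M-t,t,\eta)$ with time $\poly(M,T,1/\epsilon)=M^{O(c+1)}$. The constant in this exponent is absolute, so a sufficiently large $C$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Take $Q$ from a family with $w_0=O(1)$ and $k,d=\Theta(n_0)$ \cite{panteleev2022}, and put $M=\lfloor n_0^{1/3}\rfloor$. Let $w'=O(t)$ bound the weights of the light generators.

For (a), use setting (A) with $t=\lfloor\log_2M\rfloor$ and the least permitted $\ell$. All weights are $O(\log n)$, and $n=n_0\log^{O(1)}n_0$. Theorem \ref{th:upper}, applied to all the generators with an exhaustive-search solver, learns the code from $n^{O(1)}$ codewords.

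For (b), use setting (B) with $\ell=w'+\lceil1/p\rceil$, and choose $t=\Omega(w)$ so that $\ell+5t\le w$. For fixed $w$ we have $n=O(n_0)$, so the codes are asymptotically good. By Theorem \ref{th:upper}, $O(\log^2n)$ codewords determine the group generated by the stabilizers of weight at most $w'$. These stabilizers have no $X$ part on the core, so this is the group generated by the light generators. For $v\in V_{L-1}$, take any element of it whose $X$ part within $V_{L-1}$ is $X_v$. This element has an odd number of $Z$ factors on exactly the core blocks in $s_v$. The sets $s_v$ in turn determine the core generators.

In both cases, suppose that some generating set of $Q_\kappa$ can be found in time $T$. From it we can simulate noiseless codewords. Theorem \ref{th:upper}, with the solver of Corollary \ref{cor:fast} at $q=0$, then produces the output required in Lemma \ref{lem:test}. This takes additional time $w^{O(w)}\poly(n)$, which also bounds $\gamma^{-2}$. We may assume that $T\le2^{M/2}$. Lemma \ref{lem:test}, Theorem \ref{th:hide}(iii) and Assumption \ref{as:sp} give
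\begin{equation}
\big(T+w^{O(w)}\big)\poly(n)\ge M^{ct}.
\end{equation}
In (a), $w^{O(w)}=n^{O(\log\log n)}$ and $M^{ct}=n^{\Omega(\log n)}$. In (b), $w^{O(w)}$ is constant and $M^{ct}=n^{\Omega(w)}$. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:lpn}}\label{sec:plpn}

The second half of the proof replaces uniform vectors by noisy vectors from a low-dimensional space. This adapts the argument of Goldwasser \emph{et al.} \cite{goldwasser2010}. It also uses the observation of Christ and Gunn \cite{christ2024} that such a space can statistically hide a check of logarithmic weight.

\begin{proof}
For large $D$, set
\begin{equation}
\begin{gathered}
t=2\lceil\sqrt D\rceil,\qquad M=2^t,\qquad\mu_0=1-2\eta_0,\\
\delta=(\mu_0/3)^t,\qquad\mu=1-2\eta=\delta\mu_0^{2t}.
\end{gathered}
\end{equation}
Consider the core graph state alone, with blocks of length $\ell$. Choose $\ell=O(t)$ so that $\beta=(1-2p)^{\ell/2}\le\mu/(4M^2)$. This state has $n=2\ell M^2=2^{\Theta(t)}$ qubits. Its generators have weight at most $\ell+t\le C\log n$, where $C$ depends only on $p$ and $\eta_0$.

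Apply Lemma \ref{lem:core} to a sample of $\SP(M,t,\eta)$, encode the blocks, and apply the $X$ and $Y$ factors of the depolarizing channel. The result is a depolarized copy of the state, up to error $2^{-M}$. The stabilizer group reveals $s$: an element whose $X$ part is the block $(0,0)$ has an odd number of $Z$ factors on block $(c,1)$ exactly when $c\in s$. We run the learner and test the resulting secret on $O(\mu^{-2})$ fresh samples. This gives a distinguisher for $\SP(M,t,\eta)$ with constant advantage, whose time and number of samples are at most $T=2^{O(t)}$.

For a secret $s$, define a function $\nu$ on $\F^M\times\F$ by
\begin{equation}
\nu(f,e)=\frac{\pi(f)}2\left[1+(-1)^e\delta\prod_{i\in s}\frac{\mu_0^{-1}+(-1)^{f_i}\mu_0^2}{1+(-1)^{f_i}\mu_0}\right],
\end{equation}
where $\pi$ is the distribution of independent bits of rate $\eta_0$. Each factor in the product equals $(1\mp\mu_0+\mu_0^2)/\mu_0$, which lies in $(0,3/\mu_0]$. Thus $\nu$ is a probability distribution, and it can be sampled efficiently given $s$. Summing over one coordinate at a time gives
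\begin{equation}\label{eq:nu}
\mathbb E_\nu(-1)^{z\cdot f+be}=\delta^b\mu_0^{2|z|-|z+bs|},\qquad b\in\{0,1\}.
\end{equation}

Draw $s$ uniformly among vectors of weight $t$. Consider $T$ samples of the form
\begin{equation}\label{eq:sample}
(u+f,\ s\cdot u+e),\qquad(f,e)\sim\nu.
\end{equation}
If each $u$ is uniform, then $u+f$ is uniform and independent of $(f,e)$. By Eq.~\eqref{eq:nu}, the label error $s\cdot f+e$ satisfies $\mathbb E(-1)^{s\cdot f+e}=\mu$. These are exactly samples of $\SP(M,t,\eta)$. We change their distribution in three steps.

First, replace each $u$ by $Ay+f'$. Here $A\in\F^{M\times D}$ is uniform and common to all samples, while $y\in\F^D$ is uniform and $f'\sim\pi$ in each sample. The sample \eqref{eq:sample} becomes
\begin{equation}
(Ay,\ s^{\mathsf T}Ay)+(f'+f,\ s\cdot f'+e).
\end{equation}
By Eq.~\eqref{eq:nu}, the second summand has Fourier coefficients $\delta^b\mu_0^{2|z|}$. It therefore consists of independent bits, with rates at least $\eta_0$ that do not depend on $s$.

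Second, replace $s^{\mathsf T}A$ by an independent uniform row. Distinct secrets give the same row with probability $2^{-D}$, and $\binom Mt\ge(M/t)^t\ge2^{2D}$. By the leftover hash lemma \cite{hill1999}, this changes the joint distribution of $A$ and the row by at most
\begin{equation}
\frac12\sqrt{2^D\Big/\binom Mt}\le2^{-D/2}
\end{equation}
in total variation distance. Each sample is now a vector of $M+1$ LPN labels, with a common uniform matrix and some additional independent noise.

Third, replace the samples by uniform vectors.

The second step changes the acceptance probability negligibly, so the first or the third changes it by a constant. Both interchange uniform vectors with vectors of LPN labels, each having its own secret $y$. Make this interchange one sample at a time. An LPN challenge supplies the matrix and one vector, and all other samples can be generated from the matrix. The resulting LPN distinguisher has advantage $\Omega(1/T)$ and time $2^{O(\sqrt D)}$.
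\end{proof}

\section{Conclusions}

We have related the time needed to learn a code from noisy codewords to the time needed to learn a sparse noisy parity, by reductions in both directions. When the distance exceeds the generator weight and each codeword suffers $O(1)$ depolarizing errors on average, product measurements recover sparse generators in time $w^{O(w)}\poly(n)$. At a constant error rate, Assumption \ref{as:sp} implies that time $n^{\Omega(w)}$ is necessary in the two settings of Corollary \ref{cor:lower}, whatever measurements are allowed. The hard codes can still be decoded by someone who knows them. In these settings, efficient verification of a device must therefore use prior information about its code, such as its connectivity.

The main remaining case is that of large distance, independent depolarizing noise and constant weight for all generators. Lemma \ref{lem:core} simulates one term of Eq.~\eqref{eq:sigma} per codeword, and this is what forces the core blocks to have logarithmic length. Simulating the core at constant $\beta$ would extend the lower bound to that case.

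\end{document}
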